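\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Error of the Optimal Rumor Source\\ Estimate in a Regular Tree: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rumor spreads in a regular tree, and its source is estimated by maximum likelihood from the set of infected nodes. Matsuta and Uyematsu found the limit law of the distance between the source and the estimate, in closed form for degree $3$ and as a series with an error bound for every degree at least $3$. We give a short, self-contained proof of both results, with a smaller error bound. The proof asks only on which side of an edge the estimate lies. For degree $3$, we start the rumor at a random end of an edge. The closed form then follows from a Poisson distribution with mean $\ln 2$, and no infinite series has to be summed.
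\end{abstract}

\section{Introduction}
A rumor that passes through a network leaves behind the set of nodes that have heard it, but usually no record of their order. Shah and Zaman \cite{SZ11} asked how well the first of these nodes, the \emph{rumor source}, can be recovered from the set alone. In a regular tree, the optimal estimator is correct with a limiting probability of only about $0.25$ to $0.31$ \cite{SZ16}. Its errors, however, are small. Khim and Loh \cite{KL} bounded the tail of the distance between the estimate and the source, and Matsuta and Uyematsu \cite{MU} determined the limit law of this distance.

For degree $3$, the proof in \cite{MU} evaluates a three-color urn separately for odd and even sizes, converts multiple harmonic sums into Stirling numbers, and sums these with a bivariate generating function. For general degrees, it derives an upper and a lower estimate, passes to the limit in each, and adapts a tail inequality from \cite{SZ16}. The closest other work concerns the depth of the centroid in random increasing trees. Moon \cite{Moon} treated recursive trees. Durant and Wagner \cite{DW} treated a wider class, using generating functions and Euler--Maclaurin summation. In that class the root branches like any other node, whereas the rumor source has one extra child.

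In this paper, we reprove both theorems of \cite{MU} by a simpler argument. The estimate lies on whichever side of an edge holds the majority of the infected nodes, so the event that it equals a given node is an exact difference of events of this kind. This gives the series with no sandwich argument and no analysis of ties. For degree $3$, we remove the irregularity at the source by choosing the source at random from the two ends of an edge. The spreading becomes the splitting of an interval by uniform points, and the alternating sum in the closed form is what results from undoing the average over the two ends. To our knowledge, this derivation is new.

Several ingredients are known. The majority rule comes from \cite{SZ11}, and working with the subtrees that contain the centroid is the starting point of \cite{Moon,DW}. P\'olya's urn was applied to rumors in \cite{SZ16,DZT}. The representation of binary search trees by products of uniform variables is classical \cite{Dev86}, and related products appear in \cite{KL}. Counting depth by independent trials is also classical \cite{Dev88}. As in \cite{MU}, we obtain the terms of the series by conditioning on the step at which a node is infected. We prove all that we need from these sources.

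\section{Rumor Source Identification Problem}
This section fixes the model and recalls the probability of exact detection.

Let $\cG$ be the infinite tree in which every node has degree $\delta\ge3$, and put
\[
a=\frac1{\delta-2}\in(0,1].
\]
At first only the source $V_1$ is infected. Infection crosses the edges after independent exponential times of mean one. Let $V_n$ be the $n$th infected node, and let $G_n$ be the subtree on $V_1,\dots,V_n$. The \emph{boundary} of $G_n$ consists of the uninfected nodes adjacent to it. Each new infection replaces one boundary node by $\delta-1$ others, so the boundary has
\begin{equation}\label{eq:boundary}
2+(\delta-2)n=(n+2a)/a
\end{equation}
nodes. Since the exponential law is memoryless, $V_{n+1}$ is uniform on the boundary, given $V_1,\dots,V_n$.

The maximum likelihood estimate $\hat V_n$ is the node of $G_n$ which, taken as the source, makes the observed $G_n$ most probable. A tie is decided by a uniform choice. Let $\bfD_n(d)$ be the probability that $\hat V_n$ is at distance $d$ from the source. By symmetry, $\Pr\{\hat V_n=v\}$ has a common value $c_n(d)$ for all nodes $v$ at that distance. Thus $\bfD_n(0)=c_n(0)$, and for $d\ge1$,
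\begin{equation}\label{eq:sym}
\bfD_n(d)=\delta(\delta-1)^{d-1}c_n(d).
\end{equation}

We write $I_x(\alpha,\beta)$ for the distribution function at $x$ of the law $\mathrm{Beta}(\alpha,\beta)$, whose density on $(0,1)$ is proportional to $t^{\alpha-1}(1-t)^{\beta-1}$. The case $d=0$ was settled by Shah and Zaman. We recover it in Section~\ref{sec:side}.

\begin{thm}[{\cite[Theorem 3.1]{SZ16}}]\label{thm:zero}
For every $\delta\ge3$,
\begin{equation}\label{eq:zero}
\lim_{n\to\infty}\bfD_n(0)=\delta I_{1/2}(a,1+a)-(\delta-1).
\end{equation}
\end{thm}

For $\delta=3$, this limit is $1/4$.

\section{Main Results}
We now state the two theorems of Matsuta and Uyematsu. The first is the closed form for degree $3$.

\begin{thm}[{\cite[Theorem 2]{MU}}]\label{thm:three}
If $\delta=3$ and $d\ge1$, then $\bfD_n(d)$ converges to
\[
f(d)=3\cdot2^{d-1}(-1)^d\Bigl(\frac14+\sum_{l=1}^d(-1)^l h(l)\Bigr),
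\]
where
\[
h(l)=\frac{(\ln2)^l}{l!}-2+\sum_{m=0}^l\frac{(\ln2)^m}{m!}.
\]
\end{thm}

For the second, let $x^{\overline k}=x(x+1)\cdots(x+k-1)$ and
\[
\zeta_k^d(x)=\sum_{1\le j_1<\dots<j_d\le k}\ \prod_{i=1}^d\frac1{j_i+x},
\]
with $x^{\overline 0}=\zeta_k^0(x)=1$. In terms of $a$, the quantities defined in \cite{MU} are
\begin{align*}
p_1(\delta,d,k)&=2a^d\,\frac{a^{\overline{k-1}}}{(2a)^{\overline k}}\,\zeta_{k-2}^{d-1}(a),\\
p_2(\delta,k)&=I_{1/2}(k-1+a,1+a)\\
&\quad-(\delta-1)I_{1/2}(k+a,a),\\
g(\delta,d,m)&=\delta(\delta-1)^{d-1}\sum_{k=d+1}^m p_1(\delta,d,k)\,p_2(\delta,k).
\end{align*}

\begin{thm}[{cf.\ \cite[Theorem 3]{MU}}]\label{thm:all}
If $\delta\ge3$ and $d\ge1$, then $\bfD_n(d)$ converges, and for all $m\ge d+1$,
\[
0\le\lim_{n\to\infty}\bfD_n(d)-g(\delta,d,m)\le(m+3)2^{-m}.
\]
\end{thm}

The upper bound in \cite{MU} is $\epsilon_m=e^2(8+5m+m^2)2^{-m+3}$. This exceeds $(m+3)2^{-m}$, so Theorem~\ref{thm:all} contains the original statement. At $m=40$, the bound drops from about $10^{-7}$ to below $4\cdot10^{-11}$. The cumulative form \cite[Corollary 1]{MU} improves in the same way.

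\begin{cor}
Let $f(0)=1/4$, and let $g(\delta,0,m)$ be the limit in \eqref{eq:zero}. For $d\ge0$, the probability that $\hat V_n$ is within distance $d$ of the source has a limit $P_d$, and for $m\ge d+1$,
\[
0\le P_d-\sum_{l=0}^d g(\delta,l,m)\le d\,(m+3)2^{-m}.
\]
If $\delta=3$, then $P_d=\sum_{l=0}^d f(l)$; in particular, $P_3\approx0.968$.
\end{cor}
\begin{IEEEproof}
Add the conclusions of Theorems \ref{thm:zero}--\ref{thm:all} over the distances $0,\dots,d$.
\end{IEEEproof}

\section{Proofs of Theorems}
Both proofs begin with the following two facts. Deleting an edge splits $\cG$ into two components, which we call the \emph{sides} of the edge. For a side $A$, let $S_n(A)$ be the number of nodes of $G_n$ in $A$.

\begin{lem}\label{lem:majority}
If $S_n(A)>n/2$, then $\hat V_n\in A$. Consequently, under any law for which $S_n(A)/n$ converges almost surely to a random variable $\Theta$ with $\Pr\{\Theta=1/2\}=0$,
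\[
\lim_{n\to\infty}\Pr\{\hat V_n\in A\}=\Pr\{\Theta>1/2\}.
\]
\end{lem}

The first assertion is known \cite{SZ11}. The Appendix proves the lemma by a direct count.

Next, root the tree at the source (in Section~\ref{sec:three}, at the midpoint of an edge). Let $T_v$ consist of the node $v$ and its descendants. Unless $v$ is the root, $T_v$ is a side. Since $T_v$ is the disjoint union of $\{v\}$ and the sets $T_w$ for the children $w$ of $v$,
\begin{equation}\label{eq:diff}
\one\{\hat V_n=v\}=\one\{\hat V_n\in T_v\}-\sum_{w}\one\{\hat V_n\in T_w\}.
\end{equation}

\subsection{Evaluation of $\Pr\{V_k=v\}$}
Let $v$ be at distance $d\ge1$ from the source, and fix an infinite path that starts at the source and passes through $v$. Call step $j\ge1$ a \emph{success} if $V_{j+1}$ lies on this path. The path always contains exactly one boundary node. By \eqref{eq:boundary}, step $j$ is therefore a success with probability $a/(j+2a)$, whatever the past. Hence the steps are independent trials, and the odds of success at step $j$ are $a/(j+a)$.

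We have $V_k=v$ exactly when the $d$th success occurs at step $k-1$. Summing over the positions of the first $d-1$ successes gives, for $k\ge d+1$,
\begin{align}
\Pr\{V_k=v\}
&=\frac{a}{k-1+2a}\Biggl(\prod_{j=1}^{k-2}\frac{j+a}{j+2a}\Biggr)a^{d-1}\zeta_{k-2}^{d-1}(a)\notag\\
&=p_1(\delta,d,k).\label{eq:p1}
\end{align}
For $k\le d$, the probability is zero.

\subsection{Limit of $\Pr\{\hat V_n\in A\mid V_1,\dots,V_k\}$}\label{sec:side}
Once the rumor has reached an edge, its two sides grow like the two colors of P\'olya's urn.

\begin{lem}\label{lem:side}
Fix $V_1,\dots,V_k$, and let $A$ be a side of an edge with at least one end in $G_k$. If $S_k(A)=s$, then
\[
\lim_{n\to\infty}\Pr\{\hat V_n\in A\mid V_1,\dots,V_k\}=I_{1/2}(k-s+a,s+a).
\]
\end{lem}
\begin{IEEEproof}
For $j\ge k$, the infected part of $A$ is either empty or a subtree containing the end of the edge that lies in $A$. Counting as in \eqref{eq:boundary}, we find $1+(\delta-2)S_j(A)$ boundary nodes in $A$. Thus $V_{j+1}$ falls in $A$ with conditional probability $(S_j(A)+a)/(j+2a)$.

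Put $\alpha=s+a$ and $\beta=k-s+a$. Any prescribed pattern for the next $i+r$ infections, with $i$ inside $A$ and $r$ outside, has probability
\[
\frac{\alpha^{\overline i}\,\beta^{\overline r}}{(\alpha+\beta)^{\overline{i+r}}}
=\mathbb E\bigl[\Theta^i(1-\Theta)^r\bigr],\qquad\Theta\sim\mathrm{Beta}(\alpha,\beta).
\]
So the pattern has the law of independent tosses of a coin with random bias $\Theta$. By the strong law of large numbers, $S_n(A)/n$ converges almost surely to a $\mathrm{Beta}(\alpha,\beta)$ variable. Lemma~\ref{lem:majority} now gives the limit $\Pr\{\Theta>1/2\}=I_{1/2}(\beta,\alpha)$.
\end{IEEEproof}

Apply \eqref{eq:diff} at the source, using Lemma~\ref{lem:side} with $k=1$ and $s=0$ for its $\delta$ children. We get $\bfD_n(0)\to1-\delta I_{1/2}(1+a,a)$. Since $I_{1/2}(1+a,a)=1-I_{1/2}(a,1+a)$, this is Theorem~\ref{thm:zero}.

\subsection{Proof of Theorem \ref{thm:three}}\label{sec:three}
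Let $\delta=3$. Fix an edge, choose one of its two ends uniformly as the source, and write $\Pr^*$ for the resulting law. Rooted at the midpoint of this edge, $\cG$ is a complete binary tree in which the two ends have depth $1$. A node $v$ of depth $l\ge1$ is at distance $l-1$ from one end and $l$ from the other, so
\begin{equation}\label{eq:average}
{\Pr}^*\{\hat V_n=v\}=\tfrac12\bigl(c_n(l-1)+c_n(l)\bigr).
\end{equation}

We generate this process from independent uniform points $U_0,U_1,\dots$ in $(0,1)$. The point $U_0$ cuts $(0,1)$ into two intervals, which we assign to the two ends of the edge. For $n\ge1$, the point $U_n$ falls in one of the $n+1$ gaps left by the earlier points. Let $V_n$ be the node to which this gap is assigned, and assign its left and right pieces to the left and right children of $V_n$. After this step, the gaps correspond exactly to the boundary nodes of $G_n$.

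The nodes $V_1,\dots,V_{n-1}$ depend only on the relative order of $U_0,\dots,U_{n-1}$. Given this order, the rank of $U_n$ is uniform, so all $n+1$ gaps are equally likely. The construction therefore has the law $\Pr^*$.

Let $J_v$ be the interval assigned to $v$. The points drawn after $J_v$ is created are again independent and uniform, and those that fall in $J_v$ are exactly those that infect a node of $T_v$. Hence $S_n(T_v)/n$ tends almost surely to the length $|J_v|$. The first of these points cuts $J_v$ in a uniform proportion, independently of the cuts that produced $J_v$. By induction on the depth $l$, every node almost surely receives an interval, and $|J_v|$ is a product of $l$ independent uniform variables.

Thus $-\ln|J_v|$ is distributed as the $l$th arrival time of a Poisson process of rate one. If $N$ is Poisson with mean $\ln2$, then Lemma~\ref{lem:majority} gives
\begin{equation}\label{eq:poisson}
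{\Pr}^*\{\hat V_n\in T_v\}\to{\Pr}^*\{|J_v|>1/2\}=\Pr\{N\ge l\}.
\end{equation}
(Summed over the $2^l$ nodes of depth $l$, this agrees with the law for binary increasing trees obtained analytically in \cite[Theorem 6]{DW}.) By \eqref{eq:diff}, \eqref{eq:average} and \eqref{eq:poisson},
\begin{align*}
c_n(l-1)+c_n(l)&\to2\bigl(\Pr\{N\ge l\}-2\Pr\{N\ge l+1\}\bigr)\\
&=2\Pr\{N=l\}-2+2\Pr\{N\le l\}\\
&=h(l),
\end{align*}
because $2\Pr\{N=m\}=(\ln2)^m/m!$. Finally, let $n\to\infty$ in the telescoping identity
\[
(-1)^dc_n(d)=c_n(0)+\sum_{l=1}^d(-1)^l\bigl(c_n(l-1)+c_n(l)\bigr).
\]
Since $c_n(0)\to1/4$, equation \eqref{eq:sym} yields $\bfD_n(d)\to f(d)$, which is Theorem~\ref{thm:three}.

\subsection{Proof of Theorem \ref{thm:all}}
Let $v$ be at distance $d\ge1$ from the source. If $V_k=v$, then $S_k(T_v)=1$, and $S_k(T_w)=0$ for each of the $\delta-1$ children $w$ of $v$. So \eqref{eq:diff} and Lemma~\ref{lem:side} give
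\[
\lim_{n\to\infty}\Pr\{\hat V_n=v\mid V_k=v\}=p_2(\delta,k).
\]
In particular, $p_2(\delta,k)\ge0$. Average over $k$ with the weights \eqref{eq:p1}, which do not depend on $n$ and have sum at most one. Bounded convergence and \eqref{eq:sym} yield
\begin{equation}\label{eq:series}
\lim_{n\to\infty}\bfD_n(d)=\sum_{k=d+1}^\infty\delta(\delta-1)^{d-1}p_1(\delta,d,k)\,p_2(\delta,k).
\end{equation}
The terms are nonnegative, and the partial sums are $g(\delta,d,m)$.

It remains to bound the tail. The factor $\delta(\delta-1)^{d-1}p_1(\delta,d,k)$ is at most one, being the probability that $V_k$ is at distance $d$ from the source. Moreover, for $k\ge2$,
\begin{align*}
p_2(\delta,k)&\le I_{1/2}(k-1+a,1+a)\le I_{1/2}(k-1,2)\\
&=k(k-1)\int_0^{1/2}t^{k-2}(1-t)\,dt=(k+1)2^{-k}.
\end{align*}
For the second inequality, note that the ratio of the two beta densities is proportional to $t^a(1-t)^{a-1}$, which increases because $0<a\le1$. The first density thus crosses the second once, from below, and has the smaller distribution function. Hence the terms of \eqref{eq:series} with $k>m$ add up to at most
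\[
\sum_{k>m}(k+1)2^{-k}=(m+3)2^{-m},
\]
and Theorem~\ref{thm:all} follows.

\appendix
We prove Lemma~\ref{lem:majority}. By \eqref{eq:boundary}, all possible infection orders of length $n$ from a given source have the same probability, which does not depend on the source. The likelihood of a node $u$ of $G_n$ is therefore proportional to the number $R(u)$ of orderings of $G_n$ that start at $u$ and whose initial segments are all connected.

Let $u$ and $w$ be adjacent in $G_n$, and suppose that $t$ nodes of $G_n$ lie on the side of $w$. An ordering counted by $R(u)$ or $R(w)$ is a shuffle of two such orderings, one of the part containing $u$ that starts at $u$, and one of the part containing $w$ that starts at $w$. Each such pair has $\binom{n-1}{t-1}$ shuffles that start at $w$ and $\binom{n-1}{t}$ that start at $u$, and all of these have connected initial segments. Hence
\[
\frac{R(w)}{R(u)}=\frac{t}{n-t}.
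\]

Suppose that $S_n(A)>n/2$ and that $u$ is a node of $G_n$ outside $A$. Let $w$ be the neighbor of $u$ in the direction of $A$. Then $w$ lies in $G_n$, and its side of the edge $\{u,w\}$ contains $A$. So $t>n/2$ and $R(w)>R(u)$, which shows that $\hat V_n\ne u$. This proves the first assertion. Applying it to $A$ and to the opposite side gives
\[
\Pr\{S_n(A)>\tfrac n2\}\le\Pr\{\hat V_n\in A\}\le\Pr\{S_n(A)\ge\tfrac n2\},
\]
and both bounds tend to $\Pr\{\Theta>1/2\}$.

\end{document}
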